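# On Hilbert's tenth problem with the global minimum replaced by the global infimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an integer polynomial $P$, the function $f_P(x)=P(x)^2+\sum_{i=1}^n\sin^2\pi x_i$ has a zero exactly when $P$ has an integer zero. This is a standard proof that unconstrained global minimization is unsolvable. We show that it is nevertheless decidable whether the infimum of $f_P$ over $\mathbb R^n$ is zero. The reason is a gap theorem. If $P$ has degree at most $d\ge2$ and coefficients bounded by $H\ge3$, then the infimum is either $0$ or at least $H^{-D}$, where $D=d^{(n+1)^c}$ and $c$ is an absolute constant. With the degree given in unary, the zero infimum problem is NP-complete for every fixed $n\ge4$. The sets of integer parameters that it defines are exactly the Diophantine sets with polynomially bounded unknowns. Finally, if the sines carry a nondecreasing weight $w(\|x\|)\ge1$, the problem is undecidable if and only if $w$ eventually exceeds some positive power of its argument.

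**Key Words:** Unconstrained global minimization, Hilbert's tenth problem, semialgebraic set, gap theorem, NP-completeness.

## 1 Introduction

Most methods for continuous global optimization work inside a bounded region. Some take the region as part of the problem. Others, such as the globally convexized filled function method of Ge and Qin [6], assume that a suitable region exists. Zhu [18] argued for the first choice by proving that the unconstrained problem is unsolvable, and then developed a filled function method for boxes. The proof attaches to $P\in\mathbb Z[x_1,\dots,x_n]$ the function

$$f_P(x)=P(x)^2+\sum_{i=1}^n\sin^2\pi x_i$$

and considers the following question.

**Problem 1** ([18]) Given $P$, is there an $x\in\mathbb R^n$ with $f_P(x)\le0$?

This is Hilbert's tenth problem. It is undecidable by Matiyasevich's theorem [11], even for $n=11$ [15]. Richardson [14] had earlier used sines multiplied by large polynomials to transfer undecidability to real analysis, and Jeroslow [7] had transferred it to integer programming. Liberti [9] surveys the subject.

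However, Problem 1 asks two things at once: whether the optimal value is zero, and whether it is attained. These can differ. For example, $P=x_1^2-2x_2^2-3$ has no zero modulo $8$. But the hyperbola $P=0$ has asymptotes of irrational slope, so it passes arbitrarily close to integer points and $\inf f_P=0$. We therefore ask about the optimal value alone.

**Problem 2** Given $P$, is $\inf_{x\in\mathbb R^n}f_P(x)=0$?

Problem 2 is an exact question, with no tolerance and no bound on $x$. Even a method that computed the infimum to any prescribed accuracy would not by itself settle it. We have not found this question in the literature.

The closest earlier work is that of Peterzil and Starchenko [12], which followed Ullmo and Yafaev [16] and was extended in [5, 13]. They show that the closure of the image of a closed semialgebraic set in $\mathbb R^n/\mathbb Z^n$ consists of the image itself and finitely many families of translated subtori. We borrow their idea of describing the set at infinity by asymptotic flats. Their theorem gives no bounds in terms of the coefficients, and membership in the image itself is again Hilbert's tenth problem.

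Quantitative results are known under further hypotheses. Khachiyan and Porkolab [8] bound the smallest integer point of a convex semialgebraic set, and our descent through rational flats is in the spirit of their proof. De Loera et al. [4] give approximation schemes for polynomials over the mixed integer points of polytopes in fixed dimension. We assume neither convexity nor boundedness.

In section 2 we collect the facts that we need about semialgebraic sets. In section 3 we define what it means for a set to spread along a flat, and reduce this infinite condition to a single test. In section 4 we prove the gap theorem. In section 5 we give an algorithm for Problem 2, study its complexity, and prove the counterpart of Matiyasevich's theorem for infima. In section 6 we determine which weights on the sines restore undecidability.

## 2 Bounds for semialgebraic sets

We write $\|\cdot\|$ for the maximum norm and measure distances in this norm. The Euclidean norm is $|\cdot|_2$. For $x\in\mathbb R^n$ and $S\subseteq\mathbb R^n$, put

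$$\rho(x)=\operatorname{dist}(x,\mathbb Z^n),\qquad \delta(S)=\inf_{x\in S}\rho(x),$$

with $\delta(\emptyset)=+\infty$. Throughout, $n\ge1$, $d\ge2$ and $H\ge3$ are integers.

**Definition 1** A first order formula over the ordered field $\mathbb R$ has *type* $(d,H)$ if it involves at most $H$ polynomials, each of degree at most $d$ and with integer coefficients of absolute value at most $H$. A set has type $(d,H)$ if it is defined by a quantifier free formula of that type.

We call a positive integer depending only on $n$ and $d$ *moderate* if it is at most $d^{(n+1)^c}$ for an absolute constant $c$. Sums and products of moderate numbers are moderate, and so is the $(n+1)$-th power of a moderate number. The symbols $D_1,\dots,D_4$ denote fixed moderate numbers. The symbol $D$ denotes one that may increase from line to line.

We use quantifier elimination in the following form.

**Theorem 1** ([2, Theorem 14.16]) Let $\omega$ be an absolute constant. A formula of type $(d,H)$ with at most $\omega$ blocks of quantifiers and at most $(n+1)^\omega$ variables defines a set of type $(D,H^D)$. A quantifier free description of the set can be computed.

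All formulas in sections 3 and 4 satisfy these restrictions. In each estimate we apply Theorem 1 a bounded number of times, so the exponents stay moderate.

**Lemma 1** If $W\subseteq\mathbb R$ has type $(d,H)$, then every boundary point of $W$ is a root of a nonzero integer polynomial of degree at most $d$ with coefficients bounded by $H$. If $W$ is bounded, then $W\subseteq[-H-1,H+1]$.

**Proof.** Away from the roots of the nonzero defining polynomials, all signs are locally constant. The second claim follows from Cauchy's bound for roots. □

We also use the absolute logarithmic height $h$ of algebraic numbers [17, Chapter 3]. Let $L(F)$ be the sum of the absolute values of the coefficients of a nonzero integer polynomial $F$. Conjugate numbers have equal height, and $h(p/q)=\ln\max(|p|,|q|)$ for coprime integers $p,q$. A root of a univariate $F$ has height at most $\ln L(F)$. Moreover,

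$$h(\alpha/\beta)\le h(\alpha)+h(\beta),\qquad h(F(\alpha_1,\dots,\alpha_m))\le\ln L(F)+\sum_i(\deg_{x_i}F)\,h(\alpha_i).\tag{1}$$

## 3 Definition of spreading along an integral flat

**Definition 2** An *integral flat of height at most $G$* is a set

$$A=\{x\in\mathbb R^n:k_i\cdot x=c_i,\ i=1,\dots,r\}$$

that contains an integer point. Here $0\le r\le n$, the $k_i\in\mathbb Z^n$ are linearly independent, $c_i\in\mathbb Z$, and $\|k_i\|,|c_i|\le G$. A vector $k\in\mathbb Z^n$ is *free* on $A$ if $k\cdot x$ is not constant on $A$.

**Definition 3** A set $S$ *spreads along* $A$ if for every $t\ge1$ the following system has a solution:

$$x\in S,\qquad \operatorname{dist}(x,A)\le1/t,\qquad |k\cdot x|\ge t\ \text{ for all free } k \text{ with }\|k\|\le t.\tag{2}$$

**Example 1** The hyperbola $x_1^2-2x_2^2=3$ spreads along $\mathbb R^2$. The hyperbola $x_1x_2=1$ spreads along each coordinate axis. A set spreads along a single integer point exactly when that point is in its closure. □

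For the rest of this section, $G\ge3$ is an integer, $S\subseteq\mathbb R^n$ has type $(d,G)$, and $A$ is an integral flat of height at most $G$.

We first show that spreading produces almost integer points of controlled size. The argument is the classical method of Weyl and van der Corput, applied to a curve in $S$. Equidistribution of definable curves is studied in [13].

**Theorem 2** There is a moderate $D_1$ with the following property. If $S$ spreads along $A$ and $0<\epsilon\le1$, then some $x\in S$ satisfies $\rho(x)\le\epsilon$ and $\|x\|\le(G/\epsilon)^{D_1}$.

**Proof.** Put $N=4n^2\lceil1/\epsilon\rceil^4$. Then $N\epsilon^2\ge2n\sqrt N>n\ln(4N+2)$, so

$$e^{-N\epsilon^2}<\tfrac12(2N+1)^{-n}.\tag{3}$$

Let $K$ be the set of free vectors of norm at most $N$. For $t\ge1$ the sets

$$T_t=\{x\in\bar S:\ \operatorname{dist}(x,A)\le1/(4nN),\ \ |k\cdot x|\ge t^2\text{ for all }k\in K\}$$

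are closed and nonempty, and they decrease as $t$ increases. Let $\gamma(t)$ be the lexicographically least point among the points of $T_t$ of least Euclidean norm. Since $|K|\le(2N+1)^n$, Theorem 1 shows that the graph of $\gamma$ has type $(D,(GN)^D)$.

For $k\in K$, put $\phi_k(t)=k\cdot\gamma(t)$. For large $t$ this semialgebraic function is given by a convergent Puiseux series. Its leading exponent $\alpha$ is at least $2$, because $|\phi_k(t)|\ge t^2$. Also

$$\phi_k'=(\alpha+o(1))\,\phi_k/t,\qquad \phi_k''=(\alpha(\alpha-1)+o(1))\,\phi_k/t^2 .$$

Hence for all large $t$,

$$\phi_k\text{ is }C^2\text{ near }t,\qquad \phi_k''(t)\ne0,\qquad|\phi_k'(t)|\ge t.\tag{4}$$

The set of $t\ge1$ at which (4) fails is thus bounded, and by Theorem 1 it has type $(D,(GN)^D)$. By Lemma 1 there is an integer $t_0$ with $2(2N+1)^n\le t_0\le(GN)^D$ such that (4) holds for all $t\ge t_0$ and all $k\in K$. On $[t_0,t_0+1]$ the function $1/\phi_k'$ is monotone and of one sign. Integration by parts gives

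$$\Big|\int_{t_0}^{t_0+1}\cos(2\pi k\cdot\gamma(t))\,dt\Big|\le\frac3{2\pi t_0}<\frac1{t_0},\qquad k\in K.\tag{5}$$

Now let $k\in\mathbb Z^n$ with $\|k\|\le N$ be a vector that is not free. The constant value of $k\cdot x$ on $A$ is an integer, because $A$ contains an integer point. So $k\cdot\gamma(t)$ is within $1/4$ of an integer, and

$$\cos(2\pi k\cdot\gamma(t))\ge0.\tag{6}$$

By the binomial theorem,

$$F(x):=\prod_{i=1}^n\cos^{2N}\pi x_i=\sum_{k\in\mathbb Z^n,\ \|k\|\le N}a_k\cos(2\pi k\cdot x),$$

where $a_k\ge0$, $\sum a_k=1$ and $a_0\ge(2N+1)^{-n}$. From (3), (5) and (6),

$$\int_{t_0}^{t_0+1}F(\gamma(t))\,dt\ge a_0-\frac1{t_0}>e^{-N\epsilon^2}.$$

On the other hand, $|\sin\pi s|\ge2\operatorname{dist}(s,\mathbb Z)$ gives $F(x)\le e^{-4N\rho(x)^2}$. Hence $\rho(\gamma(t))<\epsilon/2$ for some $t\in[t_0,t_0+1]$.

Finally, $|\gamma(t)|_2\le|\gamma(t_0+1)|_2\le(GN)^D$. The last bound follows from Theorem 1 and Lemma 1, applied to the one point set $\{|\gamma(t_0+1)|_2\}$. Choose $x\in S$ within $\epsilon/2$ of $\gamma(t)$. Since $N\le64n^2\epsilon^{-4}$, this point has the required properties. □

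Spreading involves infinitely many vectors $k$, and it might seem possible that the first obstruction is an enormous one. The main step of the paper is to exclude this. We do so by encoding all the conditions in one semialgebraic cone.

Let $V$ be the linear subspace parallel to $A$. Call $(v_1,\dots,v_n)\in V^n$ a *frame* if there is $b\in A$ such that, for every $t\ge1$, there are $x\in S$ and real numbers $\lambda_1,\dots,\lambda_n$ with

$$\lambda_n\ge t,\qquad\lambda_i\ge t\lambda_{i+1}\ \ (i<n),\qquad\Big\|x-b-\sum_{i=1}^n\lambda_iv_i\Big\|\le1/t.\tag{7}$$

Zero vectors are allowed. The flats $b+\operatorname{span}(v_1,\dots,v_n)$ are an explicit form of the asymptotic flats of [12]. Let $Z$ be the union of the linear spans of all frames. It is defined with three quantifier blocks and $O(n^2)$ variables, so it has type $(D,G^D)$.

**Lemma 2** For a finite set $K\subset\mathbb Z^n$, the following are equivalent.

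(a) For every $t\ge1$ there is $x\in S$ with $\operatorname{dist}(x,A)\le1/t$ and $|k\cdot x|\ge t$ for all $k\in K$.

(b) There is $v\in Z$ with $k\cdot v\ne0$ for all $k\in K$.

**Proof.** Assume (b), and take a frame whose span contains $v$. Let $x^j$ and $\lambda_{ij}$ solve (7) for $t=j$. Then $\operatorname{dist}(x^j,A)\to0$. For $k\in K$, let $i$ be the first index with $k\cdot v_i\ne0$. Then $k\cdot x^j=\lambda_{ij}(k\cdot v_i+o(1))$, so $|k\cdot x^j|\to\infty$. This proves (a).

Assume (a), and take a solution $x^j$ for $t=j$. Fix $a\in A$ and write $x^j=a+y^j+o(1)$ with $y^j\in V$. We separate the scales of $y^j$ in the standard way. If $y^j$ has a bounded subsequence, pass to a convergent subsequence and stop. Otherwise pass to a subsequence on which $y^j/|y^j|_2\to v_1$, and put $\lambda_{1j}=y^j\cdot v_1$. Then $\lambda_{1j}\to\infty$, and the remainder $y^j-\lambda_{1j}v_1$ lies in $V\cap v_1^\perp$ and is $o(\lambda_{1j})$. Repeat with the remainder. After $p\le n$ steps we obtain

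$$x^j=b+\sum_{i=1}^p\lambda_{ij}v_i+o(1),$$

where $b\in A$, every $\lambda_{ij}\to\infty$, and $\lambda_{i+1,j}=o(\lambda_{ij})$.

Placing $n-p$ zero vectors before $v_1,\dots,v_p$ gives a frame. No $k\in K$ is orthogonal to its span, since $|k\cdot x^j|\to\infty$. A real vector space is not a finite union of proper subspaces, so (b) holds. □

**Lemma 3** Suppose that $Z$ is covered by finitely many hyperplanes $k^\perp$ with $k$ free. Then $Z$ is covered by the hyperplanes $k^\perp$ with $k$ free and $\|k\|\le G^D$.

**Proof.** Partition $Z$ into finitely many connected analytic submanifolds $Z_i$ [3, Proposition 2.9.10]. A linear form that vanishes on a nonempty open subset of $Z_i$ vanishes on all of $Z_i$. For $v\in Z$, let $Y_v$ be the linear span of $\{y\in Z:\|y-v\|<r\}$ for small $r>0$. Then $Y_v$ is the span of those $Z_i$ whose closures contain $v$. In particular, only finitely many subspaces $Y_v$ occur.

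Let $\Pi_v$ be the matrix of the orthogonal projection onto $Y_v$. It is the unique symmetric idempotent matrix $\Pi$ such that, for every $u\in\mathbb R^n$,

$$\Pi u=0\iff\exists r>0\ \ \forall y\in Z\ \ (\|y-v\|<r\Rightarrow u\cdot y=0).$$

So the entries of all the matrices $\Pi_v$ form a finite subset of $\mathbb R$, which has type $(D,G^D)$ by Theorem 1. By Lemma 1, these entries are algebraic numbers of height at most $h_0=D\ln G$.

Fix $v$. Let $W\subseteq\bar{\mathbb Q}^n$ be the span of the rows of $\Pi_v$ and of all its Galois conjugates. This space is stable under the Galois group. The reduced row echelon matrix $E$ whose rows form a basis of $W$ is unique, and hence rational. A rational vector is annihilated by $\Pi_v$ exactly when it is annihilated by all conjugates of $\Pi_v$, that is, by $E$.

Choose a basis of $W$ among the conjugate rows. By Cramer's rule, each nonzero entry of $E$ is, up to sign, a quotient of two minors of the matrix of this basis. By (1), its height is at most $h_1=2(\ln n!+n^2h_0)$. Clearing denominators in the usual basis of $\ker E$, we see that $Y_v^\perp\cap\mathbb Q^n$ has a basis of integer vectors of norm at most $e^{nh_1}\le G^D$.

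By hypothesis, $Z$ is a finite union of relatively closed sets $Z\cap k^\perp$ with $k$ free. The union of their relative interiors in $Z$ is therefore dense in $Z$. If $v$ is in this union, then $Y_v^\perp$ contains a free vector. Hence one of the small basis vectors just found is not orthogonal to $V$, so it is free. It is orthogonal to $v$, since $v\in Y_v$.

Thus the finitely many hyperplanes in the conclusion cover a dense subset of $Z$. Their union is closed, so it contains $Z$. □

**Theorem 3** There is a moderate $D_2$ such that, if system (2) has a solution for $t=G^{D_2}$, then $S$ spreads along $A$.

**Proof.** Suppose that $S$ does not spread along $A$. Then condition (a) of Lemma 2 fails for some finite set of free vectors. By Lemmas 2 and 3, it also fails for the set $K$ of all free vectors of norm at most $G^D$.

Consider the set of $t\ge1$ for which the system in (a), with this $K$, is solvable. The system becomes stronger as $t$ increases, so this set is bounded. Since $|K|\le(2G^D+1)^n$, Theorem 1 and Lemma 1 bound it by a moderate power of $G$. Choose $D_2$ so that $G^{D_2}$ exceeds this bound and the norms of all vectors in $K$. Then (2) has no solution for $t=G^{D_2}$. □

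## 4 A gap theorem for the global infimum

We now show that one sufficiently good approximation to an integer point, wherever it lies, forces arbitrarily good ones.

**Theorem 4** There is a moderate $D_3$ with the following property. Let $S\subseteq\mathbb R^n$ have type $(d,H)$. Suppose that $x\in S$, $z\in\mathbb Z^n$ and $\|x-z\|\le H^{-D_3}$. Then:

(i) $z$ lies on an integral flat of height at most $H^{D_3}$ along which $S$ spreads;

(ii) for every $0<\epsilon\le1$ there is $y\in S$ with $\rho(y)\le\epsilon$ and $\|y\|\le(H/\epsilon)^{D_3}$.

In particular, every set $S$ of type $(d,H)$ satisfies $\delta(S)=0$ or $\delta(S)\ge H^{-D_3}$.

**Proof.** Put $G_0=H$, $t_r=G_r^{D_2}$ and $G_{r+1}=t_r^2$. Then $G_r=H^{(2D_2)^r}$. We can therefore choose a moderate $D_3$ with $H^{D_3}\ge nt_n$ and $D_3\ge D_1(2D_2)^n$.

We construct integral flats $A_r\ni z$ of codimension $r$ and height at most $G_r$, starting from $A_0=\mathbb R^n$. Given $A_r$, we have $\operatorname{dist}(x,A_r)\le\|x-z\|\le1/t_r$. If $x$ solves (2) for $A=A_r$ and $t=t_r$, we stop. Otherwise there is a vector $k$, free on $A_r$, with $\|k\|\le t_r$ and $|k\cdot x|<t_r$. Then

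$$|k\cdot z|\le t_r+nt_r\|x-z\|\le t_r+1\le G_{r+1}.$$

So $A_{r+1}=\{y\in A_r:k\cdot y=k\cdot z\}$ has the required properties.

The construction stops at some $r\le n$, because no vector is free on a point. By Theorem 3 with $G=G_r$, the set $S$ spreads along $A_r$. This proves (i), and Theorem 2 gives (ii). □

The theorem stays true when $D_3$ is increased. From now on we take $D_3=d^{(n+1)^c}$ with a suitable absolute integer constant $c$.

To apply the theorem to $f_P$, put

$$S_P=\{(x,y)\in\mathbb R^{n+1}:y=P(x),\ |y|\le1/2\},\qquad g(x)=\max\{|P(x)|,\rho(x)\}.$$

If $|P(x)|\le1/2$, then $g(x)$ is the distance from $(x,P(x))$ to $\mathbb Z^{n+1}$. Also $2\operatorname{dist}(s,\mathbb Z)\le|\sin\pi s|\le\pi\operatorname{dist}(s,\mathbb Z)$, so

$$g(x)^2\le f_P(x)\le11n\,g(x)^2.\tag{8}$$

Hence $\inf f_P=0$ if and only if $\delta(S_P)=0$.

**Theorem 5** There is a moderate $D_4$ with the following property. Let $P\in\mathbb Z[x_1,\dots,x_n]$ have degree at most $d$ and coefficients bounded by $H$. Then exactly one of the following holds.

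(i) $f_P(x)\ge H^{-D_4}$ for all $x\in\mathbb R^n$.

(ii) For every $0<\epsilon\le1$ there is $x$ with $\|x\|\le(H/\epsilon)^{D_4}$ and $f_P(x)\le\epsilon$.

**Proof.** The two statements exclude each other. The set $S_P$ has type $(d,H)$. Take $D_3$ for dimension $n+1$, which is still moderate, and put $D_4=12nD_3$.

If (i) fails, then (8) gives a point $x$ with $g(x)<H^{-D_3}<1/2$. So Theorem 4 applies to $S_P$. Use its part (ii) with $\epsilon/(11n)$ in place of $\epsilon$. By (8), the resulting point has $f_P\le\epsilon$, and its norm is at most $(11nH/\epsilon)^{D_3}\le(H/\epsilon)^{D_4}$. □

**Example 2** The exponent must grow exponentially with $n$. For integers $n,m,e\ge2$, let

$$P=(x_1-m)^2+\sum_{i=2}^{n-1}(x_i-x_{i-1}^e)^2+(x_{n-1}x_n-1)^2.$$

We may take $d=2e$ and $H=m^2+1$. At the only real zero of $P$, the coordinates $x_1,\dots,x_{n-1}$ are integers and $x_n=m^{-e^{n-2}}$. The set $\{P\le1/4\}$ is compact. Hence

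$$0<\inf f_P\le\pi^2(H-1)^{-(d/2)^{n-2}}.$$

Letting $m\to\infty$ shows that $D_4\ge(d/2)^{n-2}$ for even $d\ge4$. □

The next result shows that a very large integer zero is always accompanied by a minimizing sequence that escapes to infinity.

**Corollary 1** Let $P$ be as in Theorem 5. If $\liminf_{\|x\|\to\infty}f_P(x)>0$, then every integer zero $z$ of $P$ satisfies $\|z\|\le H^D$.

**Proof.** By Theorem 4, the point $(z,0)$ lies on an integral flat $A$ of height at most $H^{D_3}$ along which $S_P$ spreads. Suppose that $\dim A>0$. Then a free vector exists, so the solutions of (2) tend to infinity with $t$. For every positive integer $R$, the part of $S_P$ with norm at least $R$ therefore spreads along $A$. Theorem 2 and (8) now contradict the hypothesis. So $A$ is a point, and Cramer's rule gives $\|z\|\le(n+1)!\,H^{(n+1)D_3}\le H^D$. □

## 5 The algorithm and its consequences

The following algorithm takes a set $S\subseteq\mathbb R^n$ of type $(d,H)$ and decides whether $\delta(S)=0$. To solve Problem 2, we apply it to $S_P$.

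**Algorithm**

Step 1. Put $\eta=H^{-D_3}$ and $R=(H/\eta)^{D_3}+1$.

Step 2. For each $z\in\mathbb Z^n$ with $\|z\|\le R$, decide whether some $x\in S$ satisfies $\|x-z\|\le\eta$.

Step 3. If some $z$ passes this test, output "$\delta(S)=0$". Otherwise output "$\delta(S)>0$".

### 5.1 Correctness and complexity

We measure the input with coefficients in binary and degrees in unary.

**Theorem 6** The algorithm is correct, so Problem 2 is decidable. Problem 2 lies in nondeterministic exponential time, and in NP for every fixed $n$. For every fixed $n\ge4$ it is NP-complete, even for quadratic $P$.

**Proof.** If some $z$ passes the test, then $\delta(S)=0$ by Theorem 4. Conversely, if $\delta(S)=0$, then the hypothesis of Theorem 4 holds. Part (ii) with $\epsilon=\eta$ supplies a $z$ that passes.

For $S=S_P$, the numbers $z$ and $\eta$ have at most $D\log H$ bits. The test is an existential sentence with $O(n)$ polynomials in $n+1$ real variables. It can be decided in time polynomial in $D\log H$ [2, Chapter 13]. Guessing $z$ gives both upper bounds.

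Manders and Adleman [10] proved that it is NP-complete to decide, for positive integers $\alpha,\beta,\gamma$, whether $\alpha x^2+\beta y=\gamma$ has a solution in nonnegative integers. By Gauss's theorem, every nonnegative integer is a sum of three triangular numbers. So this equation is solvable exactly when

$$P=2\alpha x_1^2+\beta\sum_{i=2}^4x_i(x_i+1)-2\gamma$$

has an integer zero. This $P$ tends to infinity with $\|x\|$ on $\mathbb R^4$, so $f_P$ attains its infimum. Thus the equation is solvable exactly when $\inf f_P=0$. Adding unused variables does not change the infimum. □

So for $n=11$, Problem 1 is undecidable while Problem 2 is NP-complete. The undecidability in [18] comes entirely from the question of attainment.

Theorem 5 also reduces Problem 2 to a single box constrained problem of the kind treated in [18]. Put $\epsilon=H^{-D_4}/3$. The minimum of $f_P$ over the box $\|x\|\le(H/\epsilon)^{D_4}$ is at most $\epsilon$ if $\inf f_P=0$, and at least $3\epsilon$ otherwise. It suffices to solve this problem with optimality tolerance $\epsilon$.

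### 5.2 Sets defined by a zero infimum

Let $P(a,x)$ depend polynomially on integer parameters $a\in\mathbb Z^m$. By [11], the sets of the form $\{a:f_{P(a,\cdot)}\text{ has a zero}\}$ are exactly the recursively enumerable sets. We now find the corresponding class for infima. Put $\langle a\rangle=2+\sum_ia_i^2$.

**Definition 4** A set $M\subseteq\mathbb Z^m$ is *polynomially bounded Diophantine* if there are a polynomial $Q\in\mathbb Z[a,y_1,\dots,y_l]$ and an integer $e\ge1$ such that

$$a\in M\iff Q(a,y)=0\text{ for some }y\in\mathbb Z^l\text{ with }\|y\|\le\langle a\rangle^e.$$

Diophantine definitions with bounded unknowns were studied by Adleman and Manders [1], who allow somewhat larger bounds.

**Theorem 7** A set $M\subseteq\mathbb Z^m$ has the form

$$M=\Big\{a\in\mathbb Z^m:\inf_{x\in\mathbb R^n}f_{P(a,\cdot)}(x)=0\Big\}$$

for some $n$ and some $P\in\mathbb Z[a,x_1,\dots,x_n]$ if and only if $M$ is polynomially bounded Diophantine.

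**Proof.** Suppose that $M$ has this form. There are $d$ and $e_0$ such that $S_{P(a,\cdot)}$ has type $(d,\langle a\rangle^{e_0})$ for every $a\in\mathbb Z^m$. With $H=\langle a\rangle^{e_0}$, the numbers $1/\eta$ and $R$ in Step 1 are fixed polynomials in $a$. By quantifier elimination, the test in Step 2 is equivalent to one quantifier free formula $\Psi(a,z)$ with integer coefficients. By Theorem 6,

$$a\in M\iff\Psi(a,z)\text{ holds for some }z\in\mathbb Z^{n+1}\text{ with }\|z\|\le R(a).$$

On integer points, the condition on $(a,z)$, including the norm bound, can be built from inequalities $q(a,z)\ge0$ by conjunctions and disjunctions. By Lagrange's theorem, each inequality can be replaced by an equation $q=u_1^2+u_2^2+u_3^2+u_4^2$ in new integer unknowns. These unknowns can be chosen polynomially bounded in $\langle a\rangle$. Sums of squares and products then combine all the equations into one. Hence $M$ is polynomially bounded Diophantine.

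Conversely, given $Q$ and $e$ as in Definition 4, put

$$P(a,y,u)=Q(a,y)^2+\sum_{i=1}^l\Big(y_i^2+\sum_{j=1}^4u_{ij}^2-\langle a\rangle^{2e}\Big)^2.$$

For fixed $a$, this polynomial has an integer zero exactly when $a\in M$. It tends to infinity with $\|(y,u)\|$, so $f_{P(a,\cdot)}$ attains its infimum. That infimum is therefore zero exactly when $a\in M$. □

## 6 Limits of solvability

Richardson's construction [14] differs from $f_P$ by polynomial factors in front of the sines. We now determine how large such a factor must be to matter. For a nondecreasing function $w:[0,\infty)\to[1,\infty)$, put

$$f_{P,w}(x)=P(x)^2+w(\|x\|)\sum_{i=1}^n\sin^2\pi x_i.$$

The negative results below use Richardson's device of a dominating polynomial. Given $P_0\in\mathbb Z[x_1,\dots,x_n]$, we can compute an arbitrarily large integer $C\ge4$ such that $\kappa(x)=C(1+|x|_2^2)^{\deg P_0}$ satisfies

$$|P_0(z)-P_0(x)|\le\kappa(x)\|z-x\|\qquad\text{whenever }\|z-x\|\le1.\tag{9}$$

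This follows from the mean value theorem.

**Theorem 8** Fix a nondecreasing $w:[0,\infty)\to[1,\infty)$. The problem of deciding, given $n$ and $P$, whether $\inf f_{P,w}=0$ is decidable if and only if

$$\liminf_{r\to\infty}\frac{\ln w(r)}{\ln r}=0.\tag{10}$$

When (10) holds, $\inf f_{P,w}=0$ if and only if $\inf f_P=0$.

**Proof.** Assume (10). Since $f_{P,w}\ge f_P$, a zero infimum of $f_{P,w}$ gives a zero infimum of $f_P$. Conversely, let $\inf f_P=0$ and $r\ge H^{D_4}$. By Theorem 5 there is $x$ with $\|x\|\le r$ and $f_P(x)\le Hr^{-1/D_4}$. Then

$$f_{P,w}(x)\le H\,w(r)\,r^{-1/D_4}.$$

By (10), the right side tends to zero along a sequence of values of $r$. This proves the equivalence, and decidability follows from Theorem 6.

Now suppose that (10) fails. There are positive integers $q$ and $r_0$ with $w(r)\ge r^{1/q}$ for all $r\ge r_0$. Given $P_0$, choose $\kappa$ with $C\ge r_0$, and put

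$$P(x,y)=P_0(x)^2+\big(y-1-\kappa(x)^{2q}\big)^2.$$

If $P_0$ has an integer zero, then $f_{P,w}$ has a zero.

Conversely, suppose that $f_{P,w}(x,y)<1/16$. Then $P(x,y)<1/4$, so $|P_0(x)|<1/2$ and $y\ge\kappa(x)^{2q}$. The weight at $(x,y)$ is thus at least $\kappa(x)^2$, which forces $\rho(x)<1/(8\kappa(x))$. By (9), the integer point $z$ nearest to $x$ satisfies $|P_0(z)|<1$, so $P_0(z)=0$.

Hence $\inf f_{P,w}=0$ exactly when $P_0$ has an integer zero. This is undecidable by [11]. □

Our last result concerns positive levels of $\delta(S)$. The gap persists above every rational level, but the strict comparison is undecidable.

**Theorem 9** Let $S\subseteq\mathbb R^n$ have type $(d,H)$, and let $r\ge0$ be a rational number with numerator and denominator at most $H$. Then $\delta(S)\le r$ or $\delta(S)\ge r+H^{-D}$, and it is decidable which holds. However, no algorithm decides, given $n$ and $S$, whether $\delta(S)<1/4$.

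**Proof.** The set $S'=S+[-r,r]^n$ has type $(D,H^D)$ by Theorem 1, and $\delta(S')=\max\{\delta(S)-r,0\}$. Theorems 4 and 6, applied to $S'$, give the first claim.

For the second claim, take $P_0$ and $\kappa$ as in (9). Put $\theta(x)=1/4-1/\kappa(x)\in[0,1/4)$ and $\mathbf 1=(1,\dots,1)$. By quantifier elimination we can compute a description of

$$S=\{(x+\theta(x)\mathbf 1,\ x-\theta(x)\mathbf 1):P_0(x)=0\}\subseteq\mathbb R^{2n}.$$

An integer zero $x$ of $P_0$ gives $\delta(S)\le\theta(x)<1/4$.

Conversely, let $\delta(S)<1/4$. Then $P_0$ has a real zero $x$ such that each number $x_i\pm\theta(x)$ is at distance less than $1/4$ from an integer. For each $i$ these two integers differ by less than $1$, so they are the same integer $z_i$. Hence $|x_i-z_i|+\theta(x)<1/4$, that is, $\|x-z\|<1/\kappa(x)$. By (9), $|P_0(z)|<1$, so $P_0(z)=0$. The claim follows from [11]. □

## 7 Conclusions

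The functions $f_P$ were used in [18] to show that unconstrained global minimization is unsolvable. We proved that their infima obey a gap theorem, so that it can be decided exactly whether the infimum is zero. This question is NP-complete in each fixed dimension $n\ge4$. It defines exactly the same sets as Diophantine equations on boxes of polynomial size. A nondecreasing weight on the sines restores undecidability precisely when it grows at least like a positive power.

The algorithm is of theoretical interest only, and we have not computed the constant $c$. We leave two questions open. For even $d\ge4$ and $n\ge2$, the best exponent in Theorem 5 lies between $(d/2)^{n-2}$ and $d^{(n+1)^c}$, and we do not know its true order. Also, we have not decided whether $\inf f_P\le B$ for a positive rational $B$. That comparison involves transcendental values of the sine even on a box.
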